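\documentclass[a4paper,runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\MCC}{\textsc{MCCEnum}}
\newcommand{\MES}{\textsc{MESEnum}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde{O}}

\newcommand{\enumproblem}[3]{%
\begin{itemize}
\item[] \textsc{#1}
\item[] \textbf{Input:} #2
\item[] \textbf{Output:} #3
\end{itemize}}

\begin{document}

\title{Conditional lower bounds for enumerating maximal consistent closed sets in
projective geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal consistent closed sets in projective geometries}
\institute{}
\maketitle

\begin{abstract}
The problem \MCC{} asks for the maximal closed sets of a closure system that are
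independent in a given graph. Nourine and Vilmin solved it in output-quasipolynomial
time in a class of biatomic atomistic closure systems containing all projective
geometries. We bound how far this can be improved, assuming that 3-SAT with $\mu$
clauses has no $2^{O(\mu^{1-\varepsilon})}$ algorithm for any $\varepsilon>0$.
Let $n$ be the size of the ground set and $m$ the number of solutions. Consider
projective geometries of rank $d$ and order $q\approx d^{\delta}$, for a fixed rational
$\delta>0$. For algorithms polynomial in $n$, the best exponent of $m$ is
$\min(q^2,d)$. For algorithms polynomial in $m$, the best exponent of $n$ is $d$.
Both values are attained up to a constant factor, and neither can be divided by
$d^{\varepsilon}$. We also give algorithms with running time $m^{O(\log n)}$ for all
biatomic atomistic closure systems, and $n^{O(\log n)}m^{O(1)}$ for atomistic modular
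ones, up to a polynomial in the input size. Under the same assumption, $\log n$ cannot
be replaced by $\log^{1-\varepsilon}n$ in either bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the following enumeration problem. A closure system is given by
implications, and a graph on its ground set tells which pairs of elements are
inconsistent. One has to list the maximal closed sets without an inconsistent pair.
Nourine and Vilmin \cite{NV} named this problem \MCC. We write $n$ for the size of the
ground set, $m$ for the number of solutions, and $N$ for the input size plus $m$.

Consistent closed sets represent the minimizers of $k$-submodular functions \cite{HO}
and, more generally, modular semilattices \cite{HN}. In distributive closure systems,
the maximal ones can be listed with polynomial delay \cite{HO,KSS}. In general there is
no output-polynomial algorithm unless $\mathsf{P}=\mathsf{NP}$ \cite{NV}. Between these
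two cases, Nourine and Vilmin obtain incremental-polynomial time when the
Carath\'eodory number is bounded. They also obtain time $N^{O(\log^3N)}$ in biatomic
atomistic closure systems whose minimal generators are independent. Their main
application is to atomistic modular closure systems, which are the direct products of
projective geometries. They give no lower bound for these classes.

A close relative of the problem was studied by Bernasconi et al.\ \cite{BCCLP}, who list
the maximal subspaces contained in a given set of vectors in time quasipolynomial in
the input. The closest lower bounds concern hypergraphs. Kobayashi, Kurita and Wasa
\cite{KKW} showed that the Exponential Time Hypothesis (ETH) excludes output-polynomial
dualization. Mary \cite{Mary} adapted their reduction to show that, under ETH, the
exponent of the number of minimal transversals cannot be sublinear in the size of the
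edges. These reductions build hypergraphs with large edges. In a projective geometry the
closure system is fixed by its rank and its order, and only a graph remains to be chosen.

Refutations of ETH were announced in 2026; see \cite{SH}, where a replacement
hypothesis is proposed. We do not use ETH. In the spirit of \cite{SH}, we only assume
that the exponent for 3-SAT admits no power saving.

\begin{quote}
\textbf{Hypothesis (H).} There is no $\varepsilon>0$ such that the satisfiability of
3-CNFs with $\mu$ clauses can be decided in deterministic time
$2^{O(\mu^{1-\varepsilon})}$.
\end{quote}

Our main contribution is a lower bound for projective geometries of rank $d$ and order
$q\approx d^\delta$, where $\delta>0$ is a fixed rational. Under (H), \MCC{} cannot be
solved there in time $n^{O(d^\alpha)}m^{O(d^\beta)}$ if
\[
\alpha+\beta<1\qquad\text{and}\qquad\beta<\max(\delta,\,2\delta-\alpha).
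\]
We then show that this region is exact on both axes, for every $\delta$. On the axis
$\beta=0$, it says that an algorithm polynomial in $m$ cannot do much better than
inspecting all $n^{O(d)}$ subspaces. On the axis $\alpha=0$, it is matched by an
algorithm running in time $n^{O(1)}m^{\min(q^2+q+1,\,d)+2}$. So the number of lines of a
projective plane governs the complexity until it reaches the rank. For the problem of
\cite{BCCLP}, the same arguments give the exponent $\min(q,d)$ in place of
$\min(q^2,d)$.

For the classes of \cite{NV}, we reach time $m^{O(\log n)}$ in all biatomic atomistic
closure systems, and time $n^{O(\log n)}m^{O(1)}$ in atomistic modular ones, up to a
polynomial in the input size. Under (H), neither exponent can be lowered to
$\log^{1-\varepsilon}n$. In terms of $N$ alone our bounds do not meet: the exponent
$\log^3N$ of \cite{NV} drops to $\log N$, and under (H) it cannot drop to
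$\log^{1/2-\varepsilon}N$.

Section~\ref{sec:prelim} fixes the notation. The lower bounds are proved in
Section~\ref{sec:pg} and the matching algorithms are given in
Section~\ref{sec:biatomic}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Ground sets are finite, and logarithms are in base $2$. An \emph{implicational base}
$\Sigma$ over $X$ is a set of rules $A\to B$ with $A,B\subseteq X$. A set $F$ is
\emph{closed} if it contains $B$ whenever it contains $A$, for each rule. The closed sets
form a \emph{closure system}. The least closed superset $\phi(A)$ of a set $A$ can be
computed in polynomial time. We assume $\phi(\emptyset)=\emptyset$.

The closure system is \emph{atomistic} if all singletons are closed. An atomistic
closure system is \emph{biatomic} \cite{Bennett} if, for non-empty closed sets $F_1,F_2$,
each element of $\phi(F_1\cup F_2)$ lies in $\phi(\{x_1,x_2\})$ for some $x_1\in F_1$ and
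$x_2\in F_2$. A closure system is \emph{modular} if its lattice of closed sets is.
Atomistic modular closure systems are biatomic, and they satisfy the independence
condition of \cite[Section~5]{NV}, which we will not need.

The \emph{projective geometry of rank $d$ and order $q$} has as elements, or
\emph{points}, the one-dimensional subspaces $\pt{w}$ of $\F_q^d$. Hence
$q^{d-1}\le n\le q^d$. Its closed sets are the sets of points of the linear subspaces,
and we identify a closed set with its subspace. It is atomistic and modular. We always
give it by the base in which two distinct points imply the line through them, so that
the input has size $n^{O(1)}$. For a rational $\delta>0$, we denote by $\cP_\delta$ the
class of these geometries with $d^\delta\le q<2d^\delta$.

Given a graph $G_c$ on $X$, a set is \emph{consistent} if it contains no edge of $G_c$.

\enumproblem{Maximal Consistent Closed Sets Enumeration (MCCEnum)}
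{An implicational base $\Sigma$ and a graph $G_c$, both over $X$.}
{The inclusion-wise maximal consistent closed sets.}

We treat in parallel the problem of \cite{BCCLP}, in which single points are excluded.
We count the whole geometry as part of its input.

\enumproblem{Maximal Enclosed Spaces Enumeration (MESEnum)}
{A projective geometry and a set of \emph{forbidden} points.}
{The inclusion-wise maximal subspaces without a forbidden point.}

For \MES, \emph{consistent} means without a forbidden point. Throughout the paper we put
$h=2$ for \MCC{} and $h=1$ for \MES. In both problems, a set is consistent if and only if
all its subsets with at most $h$ elements are. The sets to be listed are called
\emph{solutions}. There is always at least one.

Running times are total times, up to termination. The notation $O^*$ hides a polynomial
in the input size whose degree is an absolute constant.

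\section{Projective geometries}
\label{sec:pg}

We reduce 3-SAT to both problems. As usual since \cite{LLR}, the aim is to obtain an
instance with few solutions when the formula is unsatisfiable, so that a fast
enumeration algorithm can be run against a clock.

The geometry will be that of a product $U\times Y$, and a truth assignment will be
stored as the graph of a linear map $U\to Y$. Such a map holds $\dim U\cdot\dim Y$
values, whereas the rank is only $\dim U+\dim Y$. Each constraint is checked above a few
vectors of $U$. A subspace whose projection is all of $U$ is subject to every check. The
difficulty is to count the other solutions. For this, we place the checks so that each
hyperplane of $U$ contains few of them. This is a distance property of a linear code.
Codes also serve to control unwanted solutions in \cite{KKW}, where vertices are labelled
by evaluations of polynomials.

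We begin by rewriting the formula so that its constraints fall into few groups, each of
which involves few coordinates of $Y$. Routing the variables through a network is a
standard way to obtain such a structure, see for instance \cite{PS}. Radix sort is enough
here.

\begin{lemma}\label{lem:layout}
Let $\psi$ be a 3-CNF with $\mu\ge2$ non-empty clauses, and let $k\ge3$. One can compute
in polynomial time a system $\Psi$ of Boolean constraints, each on at most three
variables, which is satisfiable if and only if $\psi$ is. Its variables are partitioned
into at most $t$ \emph{rows} and its constraints into at most $t$ \emph{groups}, where
$t=O((\mu/k+1)\log\mu)$. Each group has one of five \emph{colours}, and:
\begin{enumerate}[label=(\roman*)]
\item each row has at most $k$ variables, each variable occurs in one, two or three
constraints, and the variables of a constraint lie in distinct rows;
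\item each group has at most $k$ constraints, and their variables lie in at most six
rows;
\item two constraints of the same colour have no common variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the variables of $\psi$ with $L=\lceil\log(3\mu)\rceil$ bits. List $0$ consists of
the at most $3\mu$ occurrences of variables in $\psi$, clause after clause. For
$1\le i\le L$, list $i$ is obtained from list $i-1$ by putting first the occurrences whose
variable has $i$-th least significant bit $0$, then the others, keeping the order within
each part. In list $L$, the occurrences of each variable are consecutive.

The system $\Psi$ has a variable $v_{o,i}$ for each occurrence $o$ and each
$0\le i\le L$. We view it as sitting at the position of $o$ in list $i$. The constraints
are:
\begin{itemize}
\item each clause of $\psi$, written on the variables $v_{o,0}$, with colour $1$;
\item the equalities $v_{o,i-1}=v_{o,i}$, with colour $2$ or $3$ according to the parity
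of $i$;
\item the equalities $v_{o,L}=v_{o',L}$, where $o'$ immediately follows $o$ in list $L$
and is an occurrence of the same variable, with colour $4$ or $5$ according to the parity
of the position of $o$.
\end{itemize}
The equalities force all copies of a variable of $\psi$ to agree, so $\Psi$ and $\psi$ are
equisatisfiable. Property (iii) holds by construction.

Cut each list into \emph{blocks} of $k$ consecutive positions, the last one being possibly
shorter. There are at most $(L+1)\lceil3\mu/k\rceil$ blocks. Split each block into at most
three rows according to the position modulo $3$. This gives (i). Put two constraints in
the same group if they have the same colour and meet the same set of blocks. A constraint
meets at most two blocks. The constraints of a group are disjoint and meet a common
block. This gives (ii).

It remains to count the groups. A constraint of colour $1$, $4$ or $5$ meets one block or
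two consecutive blocks. The occurrences in a block of list $i-1$ occupy at most two
intervals of list $i$, each of length at most $k$, and hence at most four blocks. So there
are $O(1)$ groups per block.
\qed
\end{proof}

We now fix $\Psi$, $k$ and $t$ as in Lemma~\ref{lem:layout}, a prime power $q$ and a rank
$d$, and we assume
\begin{equation}\label{eq:standing}
q\ge3,\qquad 2^k\ge8t,\qquad d\ge5k+t .
\end{equation}
Let $U=\F_q^{5k}$ and $Y=\F_q^{d-5k}$. We identify the rows with distinct coordinates of
$Y$, and we write $\rho(v)$ for the row of a variable $v$.

We will choose a vector $z_v\in U$ for each variable $v$, a vector $z_C\in U$ for each
constraint $C$, and a vector $z_g\in U$ for each group $g$. A \emph{test} $\tau$ consists
of a vector $x_\tau\in U$ and a set of \emph{accepted} vectors of $Y$. Each constraint $C$
has at most four tests:
\begin{itemize}
\item the test $\tau=C$ has $x_\tau=z_C$, and it accepts $y$ if the entries
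$y_{\rho(v)}$, for $v$ in $C$, lie in $\{0,1\}$ and satisfy $C$;
\item for each $v$ in $C$, the test $\tau=(v,C)$ has $x_\tau=z_C-z_v$, and it accepts $y$
if $y_{\rho(v)}=0$.
\end{itemize}
A test \emph{reads} the rows named in its definition. Its group $g(\tau)$ is the group of
$C$.

Let $S$ be a subspace of $U$. For $h=1$, a test $\tau$ is \emph{active} in $S$ if
$x_\tau\in S$. For $h=2$, it is active in $S$ if both $x_\tau$ and $z_{g(\tau)}$ are in
$S$. A group is active in $S$ if one of its tests is. We put
\[
p=q^{1-h}\min(1,4k/q),\qquad \theta=2pt+5k\log q+4 .
\]

\begin{lemma}\label{lem:placement}
In time polynomial in $t$ and $q^k$, one can choose the vectors $z_v$, $z_C$ and $z_g$ so
that:
\begin{enumerate}[label=(\alph*)]
\item for each row $R$, the vectors $z_v$ with $v\in R$ and $z_C$ with $C$ meeting $R$
form a linearly independent family;
\item for each test $\tau$, the vectors $x_\tau$ and $z_{g(\tau)}$ are linearly
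independent;
\item fewer than $5\theta$ groups are active in each proper subspace of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
First draw all the vectors independently and uniformly from $U$. Let $D$ count the
non-trivial linear relations that hold in the families of (a) and (b). A given relation
holds with probability $q^{-5k}$. There are at most $t$ families in (a), each with at most
$4k$ vectors by Lemma~\ref{lem:layout}(i). There are at most $4tk$ tests. Hence
\[
\mathbb{E}[D]\le tq^{4k}q^{-5k}+4tk\,q^{2}q^{-5k}\le2tq^{-k}\le1/4 .
\]

Fix a hyperplane $H$ of $U$. Each $x_\tau$ lies in $H$ with probability $1/q$. A group
$g$ has at most $4k$ tests, and $z_g$ is independent of their vectors. So $g$ is active in
$H$ with probability at most $p$. By Lemma~\ref{lem:layout}(iii), these events involve
disjoint sets of random vectors for groups of the same colour. Let $J_{H,c}$ be the number
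of groups of colour $c$ active in $H$. Then
$\mathbb{E}[2^{J_{H,c}}]\le(1+p)^t\le2^{2pt}$. There are at most $5q^{5k}$ pairs $(H,c)$,
so the random variable
\[
\Phi=D+\sum_{H,c}2^{J_{H,c}-\theta}
\]
satisfies $\mathbb{E}[\Phi]\le1/4+5/16<1$. An outcome with $\Phi<1$ has $D=0$ and
$J_{H,c}<\theta$ for all $H$ and $c$. It satisfies (a) and (b). It also satisfies (c),
since a group active in $S$ is active in every hyperplane containing $S$.

We find such an outcome by the method of conditional expectations \cite{AS}. The vectors
are fixed one at a time, each to a value minimizing the conditional expectation of
$\Phi$. This expectation can be computed exactly within the stated time. Indeed, $D$ is a
sum of $tq^{O(k)}$ indicators of linear equations. The conditional expectation of
$2^{J_{H,c}}$ is the product of $1+\Pr[g\text{ is active in }H]$ over the groups $g$ of
colour $c$. As the constraints of $g$ are disjoint, this probability equals
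\[
1-\prod_{C\in g}\Pr[\text{no test of $C$ has its vector in $H$}],
\]
multiplied by $\Pr[z_g\in H]$ if $h=2$. Each of these last probabilities involves at most
four vectors and is computed by exhaustion.
\qed
\end{proof}

We can now describe the instance. Its geometry is that of $U\times Y=\F_q^d$. For each
test $\tau$ and each $y\in Y$ that $\tau$ does not accept, we do the following.
\begin{itemize}
\item If $h=1$, we forbid the point $\pt{(x_\tau,y)}$.
\item If $h=2$, we join $\pt{(x_\tau,y)}$ in $G_c$ to $\pt{(z_{g(\tau)},y')}$ for all
$y'\in Y$.
\end{itemize}
By (b), these are indeed points and $G_c$ has no loop. The whole construction takes time
polynomial in $n$ and $\mu$. Let $\pi\colon U\times Y\to U$ be the projection. For both
values of $h$, the definition says:
\begin{quote}
$(*)$ A subspace $W$ is consistent if and only if each test $\tau$ active in $\pi(W)$
accepts all $y$ such that $(x_\tau,y)\in W$.
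\end{quote}
We call a subspace $W$ \emph{full} if $\pi(W)=U$.

\begin{lemma}\label{lem:full}
There is a full solution if and only if $\psi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $W$ be a full solution. Choose a linear map $M\colon U\to Y$ with $(x,Mx)\in W$ for
all $x$. Every test is active in $U$, so each test $\tau$ accepts $Mx_\tau$ by $(*)$. Put
$\sigma(v)=(Mz_v)_{\rho(v)}$. For $v$ in a constraint $C$, the test $(v,C)$ gives
$(Mz_C)_{\rho(v)}=\sigma(v)$. The test $C$ then shows that these values are Boolean and
satisfy $C$. So $\sigma$ satisfies $\Psi$.

Conversely, let $\sigma$ satisfy $\Psi$, and let $R$ be a row. A constraint has at most one
variable in $R$. So by (a), there is a linear form $M_R$ on $U$ such that
$M_R(z_v)=M_R(z_C)=\sigma(v)$ for each $v\in R$ and each constraint $C$ containing $v$.
Let $M\colon U\to Y$ have coordinate $M_R$ in each row $R$, and $0$ elsewhere. Each test
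$\tau$ accepts $Mx_\tau$. By $(*)$, the subspace $\{(x,Mx)\mid x\in U\}$ is consistent.
Any solution containing it is full.
\qed
\end{proof}

\begin{lemma}\label{lem:count}
At most $q^{25k^2+150k\theta}$ solutions are not full.
\end{lemma}

\begin{proof}
Let $W$ be a solution with $S=\pi(W)\ne U$. Let $I$ be the set of rows read by the tests
active in $S$. It depends only on $S$. By (c) and Lemma~\ref{lem:layout}(ii), we have
$|I|\le30\theta$. Put $Y_I=\{y\in Y\mid y_R=0\text{ for all }R\in I\}$. We claim that
\begin{equation}\label{eq:vertical}
W\cap(\{0\}\times Y)=\{0\}\times Y_I .
\end{equation}
Adding $\{0\}\times Y_I$ to $W$ changes neither the projection nor the entries read by the
active tests. The sum is therefore consistent by $(*)$, and it equals $W$ by maximality.

For the other inclusion, suppose that $(0,y)\in W$ with $y_R\ne0$ for some $R\in I$. Let
$\tau$ be an active test reading $R$, and choose $y'$ with $(x_\tau,y')\in W$. By $(*)$,
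the test accepts $y'+\lambda y$ for every $\lambda\in\F_q$. The entry of this vector in row
$R$ takes all $q\ge3$ values. But an accepted vector has entry $0$ or $1$ there. This
proves \eqref{eq:vertical}.

It follows that $W=\{(x,y)\mid x\in S,\ y|_I=f(x)\}$ for a linear map
$f\colon S\to\F_q^I$. There are at most $q^{25k^2}$ choices for $S$, and then at most
$q^{5k\cdot30\theta}$ choices for $f$.
\qed
\end{proof}

Increasing $k$ makes the geometry smaller and the bound of Lemma~\ref{lem:count} larger.
The next proposition records the resulting sizes. The notation $\Ot$ hides powers of
$\log\mu$.

\begin{proposition}\label{prop:sizes}
Fix $h\in\{1,2\}$ and rationals $\delta>0$ and $0<\kappa<1$. Put
$\gamma=(h-1)\delta+\max(0,\delta-\kappa)$. Given a 3-CNF $\psi$ with $\mu$ non-empty
clauses, $\mu$ large enough, write $\mu=u^{1+\kappa}$. One can build in time $2^{\Ot(u)}$
an instance over a geometry of $\cP_\delta$ such that:
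\begin{enumerate}
\item $d=\Ot(u)$ and $\log n=\Ot(u)$;
\item there is a full solution if and only if $\psi$ is satisfiable;
\item if $\psi$ is unsatisfiable, then $\log m=\Ot(u^{1+\kappa-\gamma}+u^{2\kappa})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $k=\lceil u^\kappa\rceil$, so that $t=O(u\log\mu)$. Take
$d=\lceil u\rceil\lceil\log\mu\rceil^2$, and let $q$ be the power of two with
$d^\delta\le q<2d^\delta$. Then \eqref{eq:standing} holds for large $\mu$. As
$\log q=O(\log\mu)$, we get the first item and the construction time. The second item is
Lemma~\ref{lem:full}. Since $q\ge u^\delta$, we have $p=O(u^{-\gamma})$ and hence
$\theta=\Ot(u^{1-\gamma}+u^\kappa)$. The third item now follows from
Lemmas~\ref{lem:full} and~\ref{lem:count}.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Assume (H). Let $\delta>0$ be rational and let $\alpha,\beta\ge0$. On the class
$\cP_\delta$, no algorithm running in time $n^{O(d^\alpha)}\,m^{O(d^\beta)}$ solves
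\begin{enumerate}
\item \MCC, if $\alpha+\beta<1$ and $\beta<\max(\delta,\,2\delta-\alpha)$;
\item \MES, if $\alpha+\beta<\min(\delta,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. In Proposition~\ref{prop:sizes} we have
$\gamma=\max(\delta,2\delta-\kappa)$ for $h=2$, and $\gamma=\max(0,\delta-\kappa)$ for
$h=1$. In both cases, a rational $\kappa$ slightly larger than $\alpha$ satisfies
\begin{equation}\label{eq:kappa}
\alpha<\kappa,\qquad\beta<\gamma,\qquad\kappa+\beta<1 .
\end{equation}
Given $\psi$, which we may assume has no empty clause, build the instance for this
$\kappa$. If $\psi$ is unsatisfiable, the logarithm of the running time of the algorithm
on this instance is
\[
O(d^\alpha\log n+d^\beta\log m)
=\Ot\big(u^{1+\alpha}+u^{1+\kappa+\beta-\gamma}+u^{2\kappa+\beta}\big).
\]
By \eqref{eq:kappa}, the three exponents are smaller than $1+\kappa$. Recall that
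$\mu=u^{1+\kappa}$. So there is a rational $\varepsilon>0$ such that, for large $\mu$, both
this running time and the construction time are at most
$T=2^{\lceil\mu^{1-\varepsilon}\rceil}$.

Now run the algorithm for $T$ steps. Declare $\psi$ unsatisfiable if and only if the
algorithm has halted without listing a full solution. If $\psi$ is unsatisfiable, the
algorithm halts in time and there is no full solution. If $\psi$ is satisfiable, the
algorithm cannot halt before listing one. So we decide 3-SAT in time
$2^{O(\mu^{1-\varepsilon})}$, the small formulas being handled by exhaustion. This
contradicts (H).
\qed
\end{proof}

To compare with \cite{NV}, we express the bound in terms of $n$, $m$ and $N$ only.

\begin{corollary}\label{cor:lower}
Assume (H). In projective geometries, and hence in atomistic modular closure systems,
\MCC{} cannot be solved
\begin{enumerate}
\item in time $O^*\big(n^{O(\log^\alpha n)}m^{O(\log^\beta n)}\big)$, for any
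$\alpha,\beta\ge0$ with $\alpha+\beta<1$;
\item in time $N^{O(\log^{1/2-\varepsilon}N)}$, for any $0<\varepsilon\le1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In $\cP_{1/2}$ we have $\log n=O(d\log d)$. Choose $\alpha'>\alpha$ and $\beta'>\beta$ with
$\alpha'+\beta'<1$. An algorithm as in the first item runs in time
$n^{O(d^{\alpha'})}m^{O(d^{\beta'})}$ on $\cP_{1/2}$, against Theorem~\ref{thm:lower}.

For the second item, apply Proposition~\ref{prop:sizes} with $h=2$ and
$\delta=\kappa=1/2$, so that $\gamma=1/2$. For unsatisfiable formulas we get
$\log N=\Ot(u)=\Ot(\mu^{2/3})$. The algorithm would then halt within
$2^{\Ot(\mu^{1-2\varepsilon/3})}$ steps, and we conclude as in the proof of
Theorem~\ref{thm:lower}.
\qed
\end{proof}

\begin{remark}
Nourine and Vilmin ask what happens when the closure system is given by its
meet-irreducible closed sets. In a projective geometry these are the $n$ hyperplanes,
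which the reduction can write down. So the lower bounds of this section also hold for
that representation.
\end{remark}

\section{Biatomic atomistic closure systems}
\label{sec:biatomic}

We now show that Theorem~\ref{thm:lower} is sharp for $\alpha=0$ and, in the case of \MCC,
also for $\beta=0$. The algorithms do not depend on (H). They work in biatomic atomistic
closure systems, with no condition on minimal generators.

All of them build a new solution from a few elements and the intersection of a few known
solutions. For hypergraphs, this idea underlies Gilmore's criterion for conformality
\cite{Berge} and the algorithm of Eiter and Gottlob \cite{EG}. The next lemma shows that
biatomicity makes it compatible with taking closures.

\begin{lemma}\label{lem:glue}
In a biatomic atomistic closure system, let $P$ be a non-empty closed set and let
$B_1,\dots,B_s$ be consistent closed sets. Suppose that each subset of $P$ with at most
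$h$ elements is contained in some $B_j$. Then $\phi(P\cup(B_1\cap\dots\cap B_s))$ is
consistent.
\end{lemma}

\begin{proof}
Let $F=B_1\cap\dots\cap B_s$. If $F$ is empty, the closure is $P$, which is consistent by
hypothesis. Otherwise take $w_1,\dots,w_h\in\phi(P\cup F)$. By biatomicity,
$w_i\in\phi(\{x_i,y_i\})$ with $x_i\in P$ and $y_i\in F$. Some $B_j$ contains all the
$x_i$. It contains the $y_i$ too and it is closed, so it contains all the $w_i$. Hence
$\{w_1,\dots,w_h\}$ is consistent.
\qed
\end{proof}

Let $\cB$ be a non-empty set of solutions. We call $A\subseteq X$ \emph{new} if $\phi(A)$ is
consistent and no member of $\cB$ contains $A$. A solution outside $\cB$ is new.
Conversely, a new set extends in polynomial time to a solution outside $\cB$: add elements
as long as the closure stays consistent. A first solution is obtained in the same way
from $\emptyset$.

An \emph{$(r,s)$-candidate} is a set of at most $r$ elements, or the union of such a set
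with the intersection of between $1$ and $s$ members of $\cB$. We say that $(r,s)$
\emph{suffices} for $\cB$ if some $(r,s)$-candidate is new whenever $\cB$ misses a solution.
There are $O((n+1)^rm^s)$ candidates, and each is checked in time $O^*(m)$. So, if we have
at each round a sufficient pair bounded by $(r,s)$, all the solutions are listed in $m$
rounds and in total time
\begin{equation}\label{eq:time}
O^*\big((n+1)^r\,m^{s+2}\big).
\end{equation}

\begin{lemma}\label{lem:suffice}
The following pairs $(r,s)$ suffice for $\cB$.
\begin{enumerate}
\item For \MCC{} in a biatomic atomistic closure system:
$r=2\lceil\log|\cB|\rceil+3$ and $s=\lfloor2\log n\rfloor+1$.
\item For \MCC{} in an atomistic modular closure system:
$r=3\lfloor\log(n+1)\rfloor$ and $s=3$.
\item For both problems in the projective geometry of rank $d$ and order $q$:
$r=h+1$ and $s=\min(1+q+\dots+q^h,\,d)$.
\end{enumerate}
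\end{lemma}

\begin{proof}
Suppose that $\cB$ misses a solution, and let $A$ be a new set of minimum size. Subsets of
$\phi(A)$ have a consistent closure. So, by minimality:
\begin{quote}
$(**)$ each subset of $\phi(A)$ with fewer than $|A|$ elements lies in a member of $\cB$.
\end{quote}
In particular, no proper subset of $A$ has closure $\phi(A)$.

If $|A|\le r$, then $A$ is a candidate, so assume $|A|>r$. In each case we split $A$ into
$A_1$ and $A_2$ with $1\le|A_1|\le r$, and we put $P=\phi(A_1)$. We then find members
$B_j$ of $\cB$ that contain $A_2$ and satisfy the hypothesis of Lemma~\ref{lem:glue}. The
set $A_1\cup\bigcap_jB_j$ contains $A$ and has a consistent closure, so it is new. It is a
candidate as soon as at most $s$ of the $B_j$ are needed to form the intersection.

\smallskip
1. Let $\ell=\lceil\log|\cB|\rceil+1$, so that $r=2\ell+1$. Take any $A_1\subseteq A$ of
size $r$, and let $\cB'$ consist of the members of $\cB$ containing $A_2$. By $(**)$, any
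$2\ell$ elements of $P$ lie in a member of $\cB'$. Hence each non-empty
$Q\subseteq P\times P$ satisfies
\[
\sum_{B\in\cB'}|Q\cap(B\times B)|^\ell\ \ge\ |Q|^\ell .
\]
As $|\cB'|\le2^\ell$, some $B\in\cB'$ contains at least half of the pairs of $Q$. Start
from $Q=P\times P$ and apply this repeatedly to the pairs not yet covered. Since
$2^s>n^2$, all pairs are covered after at most $s$ steps.

\smallskip
2. We use Birkhoff's decomposition theorem \cite{Birkhoff}. The ground set is partitioned
into closed \emph{components}, and a set is closed if and only if its intersection with
each component is. Each component is an abstract projective geometry, possibly a point or
a line, in which all lines have at least three points. A subspace of rank $j$ of a
component thus has at least $2^j-1$ points. The part of $A$ in a component is independent,
so it has at most $\log(n+1)$ elements.

As $|A|>r$, the set $A$ meets three distinct components $X_1,X_2,X_3$. Let
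$A_1=A\cap(X_1\cup X_2\cup X_3)$. By $(**)$, for $j=1,2,3$ there is $B_j\in\cB$ containing
$A\setminus X_j$. It contains $A_2$ and $\phi(A_1\setminus X_j)=P\setminus X_j$. Any two
elements of $P$ avoid some $X_j$, and so they lie in $B_j$.

\smallskip
3. Take any $A_1\subseteq A$ of size $h+1$. Then $P$ has rank $h+1$, and it has
$1+q+\dots+q^h$ subspaces of rank $h$. Each of them is spanned by $h$ points. By $(**)$, it
lies with $A_2$ in a member of $\cB$. These members cover all subsets of $P$ with at most
$h$ points. Finally, an intersection of subspaces of $\F_q^d$ is already the intersection
of at most $d$ of them.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
The problem \MCC{} can be solved in time
\begin{enumerate}
\item $O^*(m^{O(\log n)})$ in biatomic atomistic closure systems;
\item $O^*(n^{O(\log n)}m^5)$ in atomistic modular closure systems;
\item $n^{O(1)}m^{\min(q^2+q+1,\,d)+2}$ in projective geometries of rank $d$ and order
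$q$.
\end{enumerate}
The problem \MES{} can be solved in time $n^{O(1)}m^{\min(q+1,\,d)+2}$. All hidden
constants are absolute.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:suffice} with \eqref{eq:time}. For the first item, use
$|\cB|\le m$ and $(n+1)^{\log m}=m^{\log(n+1)}$.
\qed
\end{proof}

We finish by putting the two sides together.

\begin{corollary}\label{cor:tight}
Assume (H), and let $\delta>0$ be rational.
\begin{enumerate}
\item On $\cP_\delta$, the least $\beta$ for which time $n^{O(1)}m^{O(d^\beta)}$ is
achievable is $\min(2\delta,1)$ for \MCC, and $\min(\delta,1)$ for \MES.
\item On $\cP_\delta$, the least $\alpha$ for which \MCC{} can be solved in time
$n^{O(d^\alpha)}m^{O(1)}$ is $1$. The same holds for enumeration with delay
$n^{O(d^\alpha)}$.
\item In the first two items of Theorem~\ref{thm:upper}, $\log n$ cannot be replaced by
$\log^{1-\varepsilon}n$ for any $\varepsilon>0$. This remains true in every subclass
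containing the projective geometries, such as the class of \cite[Theorem~5]{NV} for the
first item.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item follows from Theorem~\ref{thm:lower} with $\alpha=0$ and from
Theorem~\ref{thm:upper}. In the second item, the lower bound is Theorem~\ref{thm:lower}
with $\beta=0$, since delay $\Delta$ gives total time at most $(m+1)\Delta$. For the upper
bound, every subspace is spanned by at most $d$ points, so all subspaces can be inspected
in total time $n^{O(d)}$. The third item follows from Corollary~\ref{cor:lower}.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The output-quasipolynomial algorithm of Nourine and Vilmin can be replaced by one that is
polynomial in the input size, at the cost of a factor $m^{O(\log n)}$. In the atomistic
modular case it can also be replaced by one that is polynomial in $m$, at the cost of a
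factor $n^{O(\log n)}$. Under (H), projective geometries show that neither exponent admits
a power saving. Table~\ref{tab:summary} gathers the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcc}
\hline
 & Exponent of $m$ & Exponent of $n$\\
 & (polynomial in the input) & (polynomial in $m$)\\
\hline
Geometries of $\cP_\delta$ & $\min(q^2,d)$ & $d$\\
Atomistic modular & $\log n$ & $\log n$\\
Biatomic atomistic & $\log n$ & not determined here\\
\hline
\end{tabular}
\medskip
\caption{Exponents for \MCC. Each value is attained up to a constant factor. Under (H),
none can be replaced by its $(1-\varepsilon)$-th power.}
\label{tab:summary}
\end{table}

Three questions remain. First, we do not know whether the region of
Theorem~\ref{thm:lower} is exact away from the axes. In particular, can \MCC{} be solved
in time $N^{\log^{1/2+o(1)}N}$ in projective geometries? Second, (H) is too coarse to
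distinguish between polynomials, so our lower bounds say nothing about a fixed field. Is
polynomial delay possible over $\F_2$? Third, does the independence condition of
\cite{NV}, without modularity, already allow time $n^{O(\log n)}m^{O(1)}$?

\end{document}
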